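# Finite convergence of a relaxed ART3+ for linear feasibility problems without full dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential algorithm ART3+ of Herman and Chen solves a system of interval linear inequalities in finitely many steps if the feasible set is full dimensional. We remove this hypothesis by letting the relaxation parameter, which equals 2 in ART3+, follow a schedule fixed in advance. Its values lie in $[1,2]$ or are 0, in which case the constraint is passed over. For every matrix there is a periodic schedule with which the algorithm, in exact arithmetic, terminates for all consistent bounds and all starting points. The number of steps is at most a constant depending on the matrix times a factor logarithmic in the ratio of the initial violation to the least hyperslab width, so inconsistency is detected as well. For rational matrices the schedule need not depend on the entries, and a suitable random schedule works almost surely. The main tool is a theorem on the classical relaxation method: for every matrix, one finite sequence of relaxed projections onto the given half-spaces solves every consistent system with that matrix. We give no upper estimate for the constant.

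*Keywords:* Linear feasibility problem; Algebraic reconstruction techniques; Relaxation method; Finite convergence

## 1. Introduction

In intensity-modulated radiation therapy (IMRT), the dose received by each pixel is modelled as a linear function of the beamlet intensities, and a prescription confines every dose and every intensity to an interval [1]. The matrix is determined by the patient and the beams, while the intervals are chosen by the planner. As the intervals are tightened the set of acceptable plans becomes thin, and at the tightest achievable prescription it has no interior.

The mathematical problem is the following. Let $a_1,\dots,a_K$ be nonzero vectors in $\mathbb R^I$, which we call the rows of the *matrix*. For real bounds $\underline p_k<\bar p_k$, consider the hyperslabs

$$L_k=\{x\in\mathbb R^I \mid \underline p_k\le\langle a_k,x\rangle\le\bar p_k\},\qquad 1\le k\le K. \tag{1}$$

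**Task:** Find a point of $L=\bigcap_{k=1}^K L_k$, or establish that there is none.

Herman and Chen [1, Theorem 3] proved that their algorithm ART3+, an acceleration of ART3 [2], reaches $L$ in finitely many steps if $L$ is full dimensional. This hypothesis goes back to the reflection method of Motzkin and Schoenberg [3]; see also Eaves [4] and Goffin [5]. Later finite convergence theorems allow much more general controls, constraints and steps, but retain an interior point or Slater condition [6–9]. The condition is not needed by methods that solve auxiliary linear systems, such as the simplex method or Han's least squares method (see [10]). Gorissen [11] detects inconsistency by means of Farkas' lemma.

We show that full dimensionality can be dropped without auxiliary systems or additional constraints. Our algorithm, ART3+R, differs from ART3+ in that a prescribed schedule may shorten a reflection or pass over a violated constraint. With a schedule suited to the matrix, it terminates whenever $L\neq\emptyset$, within a number of steps that does not deteriorate as $L$ becomes thin. All but an arbitrarily small fraction of the terms of this schedule can be those of ART3+. To our knowledge, no earlier theorem gives finite convergence on all consistent systems for relaxed projections onto the given constraints with prescribed parameters.

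The proof uses work of Burchard, Chambers and Dranovski [12] on foldings of spheres and a theorem of Eaton and Perlman [13] on reflection groups. Those results give dense orbits. Our task is to make all starting points arrive exactly, for all bounds at once.

Section 2 describes the algorithms and Section 3 proves finite convergence. Section 4 gives examples that mark the limits of the result, and Section 5 concludes. Arithmetic is exact throughout.

## 2. The algorithms

### 2.1. The iterative steps

Let $\pi_k(x)$ be the point of $L_k$ nearest to $x$, and put

$$v_k(x)=\|x-\pi_k(x)\|,\quad v(x)=\max_k v_k(x),\quad w_k=\frac{\bar p_k-\underline p_k}{\|a_k\|},\quad w=\min_k w_k .$$

For $\lambda\in\{0\}\cup[1,2]$, define $U(x,k,\lambda)=x$ if $x\in L_k$, and otherwise

$$U(x,k,\lambda)=x+\min\Big\{\lambda,\ 1+\frac{w_k}{2v_k(x)}\Big\}\,(\pi_k(x)-x). \tag{2}$$

This is a relaxed projection that is not allowed to cross the middle hyperplane of $L_k$. For $\lambda=1$ it is $\pi_k$, and for $\lambda=2$ it is the operator of ART3 and ART3+.

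We need two standard facts.

**Lemma 1.** *If $z\in L_k$, then $\|U(x,k,\lambda)-z\|\le\|x-z\|$.*

**Proof.** If $\pi$ is the projection onto a closed convex set containing $z$, then $\langle x-\pi(x),z-\pi(x)\rangle\le0$. Hence, for $0\le\mu\le2$,

$$\|x+\mu(\pi(x)-x)-z\|^2\le\|x-z\|^2-\mu(2-\mu)\|\pi(x)-x\|^2. \tag{3}$$

This applies to (2). □

**Lemma 2.** *For nonzero $n_1,\dots,n_m\in\mathbb R^I$ there is an $h\ge1$ with the following property. Let $X_i$ be any closed half-space or hyperslab with normal $n_i$, and suppose that $X=\bigcap_i X_i\ne\emptyset$. Then, for all $x$,*

(i) $\operatorname{dist}(x,X)\le h\max_i\operatorname{dist}(x,X_i)$;

(ii) *projecting $x$ onto $X_1,\dots,X_m$ in turn multiplies its distance from $X$ by at most $(1-1/(mh^2))^{1/2}$.*

**Proof.** Part (i) is Hoffman's theorem [14]. For (ii), let $y_0=x,y_1,\dots,y_m$ be the successive points and put $\Delta=\sum_i\|y_i-y_{i-1}\|^2$. By (3), $\Delta\le\operatorname{dist}(x,X)^2-\operatorname{dist}(y_m,X)^2$. Also $\operatorname{dist}(x,X_i)^2\le\|x-y_i\|^2\le m\Delta$, so (i) gives $\operatorname{dist}(x,X)^2\le mh^2\Delta$. The two inequalities imply (ii). □

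We call the operation in (ii) a *cycle of projections*.

### 2.2. ART3+

Let $x_0$ be a starting point and $S_0$ an ordering of $\{1,\dots,K\}$. ART3+ maintains a list $S$, initially $S_0$. A *sweep* goes once through $S$. If $x\notin L_k$, then $x$ is replaced by $U(x,k,2)$; otherwise $k$ is removed from $S$. When the list has become empty it is reset to $S_0$. The algorithm stops when the first sweep of a fresh list finds no violated constraint.

### 2.3. ART3+R

A *schedule* is a sequence $\lambda^1,\lambda^2,\dots$ of vectors in $(\{0\}\cup[1,2])^K$. Sweep $t$ uses $\lambda^t$.

**Algorithm 1** (*ART3+R*).

```
(1)  x ← x0;  S ← empty list;  t ← 0
(2)  repeat
(3)      t ← t + 1
(4)      if S is empty then S ← S0; feasible ← true
(5)      else feasible ← false
(6)      for each k in S, in order
(7)          if x ∉ L_k then feasible ← false
(8)          if x ∉ L_k and λ^t_k ≠ 0 then x ← U(x, k, λ^t_k)
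(9)          else remove k from S
(10) until feasible
```

If every $\lambda^t$ is $(2,\dots,2)$, this is ART3+. For any schedule, a sweep examines at most $K$ constraints, and the algorithm can stop only with $x\in L$.

## 3. The finite convergence of ART3+R

Let $\mathbb F$ be the subfield of $\mathbb R$ generated by the entries of the matrix. It is countable, and it equals $\mathbb Q$ for a rational matrix. The bounds and the starting point may be arbitrary reals. Put

$$\Lambda=\{0\}\cup(\mathbb F\cap[1,2]),\qquad M=1+\big\lceil\log_2\max\{1,\ v(x_0)/w\}\big\rceil .$$

**Theorem 3.** *For every matrix with nonzero rows there is a finite string $B$ of vectors in $\Lambda^K$ such that the following holds for all $x_0$, all $S_0$, and all bounds in (1) with $L\neq\emptyset$. If the first $t$ terms of the schedule contain $M$ nonoverlapping copies of $B$, each as a run of consecutive terms, then ART3+R stops after at most $t+2$ sweeps, with $x\in L$.*

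**Corollary 4.**

(i) *For every matrix and every $\varepsilon>0$ there are a periodic schedule and a constant $c$ such that ART3+R stops within $cM$ sweeps if and only if $L\ne\emptyset$. At most a fraction $\varepsilon$ of the terms in a period differ from $(2,\dots,2)$.*

(ii) *Let the $\lambda^t_k$ be drawn independently from a distribution on $\Lambda$ that gives every element positive probability. If $L\neq\emptyset$, then ART3+R stops almost surely. The expected number of sweeps is at most $cM$, where $c$ depends only on the matrix and the distribution.*

(iii) *For every $K$ there is one computable rational schedule with which ART3+R stops for every rational matrix with $K$ rows, all bounds with $L\ne\emptyset$, and all $x_0$ and $S_0$.*

We derive these statements from a more general one about half-spaces. Let $n_1,\dots,n_m\in\mathbb R^I$ be nonzero. For $b\in\mathbb R^m$ put

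$$P(b)=\{x\mid\langle n_i,x\rangle\ge b_i,\ 1\le i\le m\},\qquad 
T^b_{i,\lambda}(x)=x+\lambda\,\frac{\max\{0,\ b_i-\langle n_i,x\rangle\}}{\|n_i\|^2}\,n_i .$$

For $1\le\lambda\le2$, the map $T^b_{i,\lambda}$ fixes every point of the $i$th half-space. It is nonexpansive, since it changes only the coordinate along $n_i$, through a continuous function with slopes $1$ and $1-\lambda$.

A *word* $W$ is a finite list of *letters* $(i,\lambda)$ with $\lambda\in[1,2]$. We write $W^b(x)$ for the result of applying the corresponding maps to $x$ in the order listed. In a concatenation $W_1W_2$, the word $W_1$ is applied first. An *$\mathbb F$-word* has all its parameters in $\mathbb F$. A word is *universal* if $W^b(x)\in P(b)$ for every $x\in\mathbb R^I$ and every $b\in\mathbb R^m$ with $P(b)\neq\emptyset$.

**Theorem 5.** *Let $\mathbb F$ be any subfield of $\mathbb R$. Every finite family of nonzero vectors $n_1,\dots,n_m\in\mathbb F^I$ has a universal $\mathbb F$-word.*

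Most of the work concerns $b=0$. In that case we omit the superscript, and words act as positively homogeneous maps. They preserve $V=\operatorname{span}\{n_1,\dots,n_m\}$ and commute with translations orthogonal to $V$, so we work in $V$. Put

$$C=\{x\in V\mid\langle n_i,x\rangle\ge0,\ 1\le i\le m\}.$$

Let $\Sigma$ be the unit sphere of $V$ and $\sigma$ its uniform probability measure. In Lemmas 6–9 we assume the following.

> **(A)** $d=\dim V\ge2$, and the family cannot be split into two nonempty, mutually orthogonal subfamilies.

For nonzero $n\in V$, let $R_n$ be the reflection in $n^\perp$. The *folding* $F_n$ equals $R_n$ where $\langle n,x\rangle<0$ and is the identity elsewhere. Write $R_i=R_{n_i}$ and $F_i=F_{n_i}=T_{i,2}$. A *folding word* is a word whose parameters all equal 2; it maps $\Sigma$ into $\Sigma$.

Let $\Gamma$ be the group generated by $R_1,\dots,R_m$. A subspace invariant under $R_i$ either contains $n_i$ or is orthogonal to it. Hence (A) implies that $\Gamma$ acts irreducibly on $V$. Eaton and Perlman [13] proved that if the smallest closed group containing a set of reflections is infinite and irreducible, then it is the whole orthogonal group. Thus $\Gamma$ is either finite or dense in the orthogonal group of $V$.

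For $x\in\Sigma$, let $\Omega(x)$ be the closure of the set of images of $x$ under folding words. Part (i) of the next lemma, and the averaging argument, are essentially from [12, Lemmas 5.1 and 5.3].

**Lemma 6.** *Let $x\in\Sigma$.*

(i) *If $C=\{0\}$, then $\Omega(x)$ is $\Gamma$-invariant. Consequently, if $\Gamma$ is infinite then $\Omega(x)=\Sigma$, and if $\Gamma$ is finite then every point of $\Gamma x$ is the image of $x$ under a folding word.*

(ii) *If $C\neq\{0\}$, then $\langle e,y\rangle>0$ for some $e\in C$ and $y\in\Omega(x)$.*

**Proof.** Write $\Omega=\Omega(x)$, $f(y)=\operatorname{dist}(y,\Omega)$ and $\zeta=-\int_\Sigma f(y)\,y\,d\sigma(y)$. Suppose that a nonzero $n\in V$ satisfies $F_n(\Omega)\subseteq\Omega$. Nonexpansiveness gives $f(F_n(y))\le f(y)$, so

$$\langle n,\zeta\rangle=\int_{\langle n,y\rangle<0}\big(f(y)-f(R_ny)\big)\,|\langle n,y\rangle|\,d\sigma(y)\ge0. \tag{4}$$

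Since $f$ is continuous, equality forces $f\circ R_n=f$, and hence $R_n\Omega=\Omega$. Applying (4) to the $n_i$ shows that $\zeta\in C$, and that $\Omega$ is $\Gamma$-invariant if $\zeta=0$. This proves the first assertion of (i). The other two follow because the images of $x$ lie in $\Gamma x$, which is dense in $\Sigma$ or finite.

Suppose that (ii) fails. For every nonzero $e\in C$, the folding $F_{-e}$ then fixes $\Omega$ pointwise, so (4) applies to $n=-e$. If $\zeta\neq0$, the choice $e=\zeta$ contradicts (4). Thus $\zeta=0$, and $\Omega$ is invariant under $\Gamma$ and under $R_e$ for every nonzero $e\in C$. As $\langle e,\cdot\rangle\le0$ on $\Omega$, we obtain $\Omega\subseteq e^\perp$. The span of $\Omega$ is then a proper nonzero invariant subspace, contrary to irreducibility. □

We say that $x$ *leads to* $y$ if $W(x)=y$ for some word $W$ with real parameters. A word is *active at $x$* if, starting from $x$, each letter is applied to a point that violates its inequality. Such a word coincides with a linear map on a neighbourhood of $x$. Any word can be made active at $x$, without changing its value there, by deleting the letters that have no effect.

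**Lemma 7.** *Suppose that $C=\{0\}$.*

(i) *Every nonzero $x\in V$ leads to all points of some nonempty open subset of $V$.*

(ii) *Every $x\in V$ leads to $0$.*

(iii) *If $x\in V\cap\mathbb F^I$, then $W(x)=0$ for some $\mathbb F$-word $W$ active at $x$.*

**Proof.** Given $x$, indices $i_1,\dots,i_\ell$ and $t\in\mathbb R^\ell$, define the affine functions

$$y_j(t)=x+\sum_{l\le j}t_l\,n_{i_l},\qquad 
\theta_j(t)=-\frac{\langle n_{i_j},y_{j-1}(t)\rangle}{\|n_{i_j}\|^2}.$$

The points $y_0(t),\dots,y_\ell(t)$ form the trajectory of an active word with these indices exactly when

$$0<\theta_j(t)\le t_j\le2\theta_j(t),\qquad 1\le j\le\ell. \tag{5}$$

The parameters of that word are $t_j/\theta_j(t)$.

(i) Each set $\Omega(y)$ is $\Gamma$-invariant and therefore spans $V$. Being symmetric under $R_i$, it contains a point that violates the $i$th inequality. Hence any nonzero point can be taken by a folding word to a point on which $F_i$ acts nontrivially. Doing this for $i=1,\dots,m$ in turn, we obtain a folding word active at $x$ whose indices $i_1,\dots,i_\ell$ include all of $1,\dots,m$.

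For these indices $t\mapsto y_\ell(t)$ is an affine map onto $V$, so it is open. The sets

$$O_1=\{t\mid\theta_j(t)<t_j<2\theta_j(t)\text{ for all }j\},\qquad
O_2=\{t\mid0<2\theta_j(t)<t_j\text{ for all }j\}$$

are open. They are also nonempty. Indeed, the recursion $t_j=\mu\theta_j(t)$ defines $t$ continuously in $\mu$, all $\theta_j$ are positive at $\mu=2$, and we may take $\mu$ slightly below or above 2. By (5), $x$ leads to every point of $y_\ell(O_1)$.

(ii) Let $Z$ be the set of points that lead to $0$. It is closed under positive scaling, and it contains $-n_1$ because $T_{1,1}(-n_1)=0$.

Suppose first that $\Gamma$ is infinite. Carry out the construction in (i) with $x=n_1$. For $t\in O_2$, the letter with index $i_j$ and parameter $t_j/(t_j-\theta_j(t))\in(1,2)$ takes $-y_j(t)$ to $-y_{j-1}(t)$. So $Z$ contains the nonempty open set $-y_\ell(O_2)$. By Lemma 6(i), every nonzero point can be folded into a positive multiple of this set. Hence $Z=V$.

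Now let $\Gamma$ be finite. Then $Z$ is $\Gamma$-invariant by Lemma 6(i). Since $C=\{0\}$, the $n_i$ generate $V$ as a convex cone. By Carathéodory's theorem, any $x\in V$ can be written as

$$x=-\sum_{i\in J}c_in_i,\qquad c_i>0,$$

with linearly independent $n_i$, $i\in J$. We prove that $x\in Z$ by induction on $|J|$, the case $J=\emptyset$ being trivial.

Since $0<\|x\|^2=-\sum_{i\in J} c_i\langle n_i,x\rangle$, some $i\in J$ has $\theta=-\langle n_i,x\rangle/\|n_i\|^2>0$. If $c_i>2\theta$, replace $x$ by $F_i(x)=x+2\theta n_i$ and repeat. Each replacement keeps $J$, strictly decreases $\sum c_i$, and stays in one finite orbit of $\Gamma$. We therefore reach a point and an index with $c_i\le2\theta$. By induction $x+c_in_i\in Z$, and so

$$R_i(x+c_in_i)=x+(2\theta-c_i)n_i\in Z .$$

One of $c_i$ and $2\theta-c_i$ lies in $[\theta,2\theta]$, so a single letter takes $x$ into $Z$.

(iii) Take the indices of an active word that sends $x$ to $0$. Conditions (5) and $y_\ell(t)=0$ form a system of linear equations and strict or weak inequalities, with coefficients in $\mathbb F$ and with a real solution. By Fourier–Motzkin elimination it has a solution in $\mathbb F^\ell$. The resulting parameters $t_j/\theta_j(t)$ lie in $\mathbb F$. □

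The next lemma passes from single points to open sets.

**Lemma 8.** *Suppose that $C=\{0\}$. Every nonempty open set $O\subseteq V$ has a nonempty open subset on which some $\mathbb F$-word is identically zero.*

**Proof.** Consider the triples $(W,O',G)$ in which $W$ is an $\mathbb F$-word, $O'\subseteq O$ is nonempty and open, and $G:V\to V$ is a linear map equal to $W$ on $O'$. The empty word gives one such triple. Choose one for which $G$ has least rank.

Suppose that $G\ne0$. As $V\cap\mathbb F^I$ is dense in $V$, there is an $x\in O'\cap\mathbb F^I$ with $Gx\neq0$, and $Gx=W(x)\in\mathbb F^I$. By Lemma 7(iii), an $\mathbb F$-word $W'$ active at $Gx$ sends this point to $0$. Near $Gx$ it equals a linear map $G'$, so $WW'$ equals $G'\circ G$ near $x$. But $G'$ annihilates a nonzero vector in the range of $G$. Thus $G'\circ G$ has smaller rank than $G$, a contradiction. □

To use Lemma 8, we must bring all directions close together by one word.

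**Lemma 9.** *Suppose that $C=\{0\}$. There is a $u\in\Sigma$ such that, for every $\varepsilon>0$, some word $W$ with parameters in $\{3/2,2\}$ satisfies*

$$W(x)\ne0\quad\text{and}\quad\Big\|\frac{W(x)}{\|W(x)\|}-u\Big\|<\varepsilon\qquad\text{for all }x\in\Sigma .$$

**Proof.** Let $\mathcal G$ be the uniform closure of the set of maps $\Sigma\to\Sigma$ given by folding words. These maps are nonexpansive, so $\mathcal G$ is compact by the Arzelà–Ascoli theorem. For $g\in\mathcal G$ put $\bar g=\int g\,d\sigma$. Call $g$ *extremal* if it minimizes over $\mathcal G$ the quantity

$$\iint\|g(x)-g(y)\|^2\,d\sigma(x)\,d\sigma(y)=2-2\|\bar g\|^2 .$$

If $g$ is extremal, then so is $F_i\circ g$. Moreover, $F_i$ strictly decreases the distance between two points strictly on opposite sides of $n_i^\perp$. Minimality and continuity therefore give

$$g(\Sigma)\text{ lies on one closed side of }n_i^\perp,\quad\text{for every extremal }g\text{ and every }i. \tag{6}$$

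*Case 1: $\Gamma$ is infinite.* Let $g$ be extremal. By (6), the mean of $F_i\circ g$ is $F_i(\bar g)$, and $\langle n_i,\bar g\rangle=0$ implies $g(\Sigma)\subseteq n_i^\perp$. In particular $\bar g\neq0$, since the $n_i$ span $V$.

The means of the extremal maps thus form a compact subset of a sphere about $0$ of positive radius, and every $F_i$ maps this subset into itself. By Lemma 6(i) it is the whole sphere. Choose an extremal $g$ whose mean is orthogonal to $d-1$ linearly independent $n_i$. Then $g(\Sigma)$ lies in a line through $0$. Being a connected subset of $\Sigma$, it is a single point $u$. Folding words that approximate $g$ have the required property.

*Case 2: $\Gamma$ is finite.* The *roots* are the unit vectors $\gamma n_i/\|n_i\|$ with $\gamma\in\Gamma$. The hyperplanes orthogonal to them cut $V$ into finitely many closed cones, the *chambers*, which $\Gamma$ permutes. We use two standard facts [15, Chapter 1].

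- Only the identity of $\Gamma$ fixes an interior point of a chamber.
- Each chamber has the form $\{x\mid\langle\alpha_j,x\rangle\ge0,\ 1\le j\le d\}$, where the roots $\alpha_j$ form a basis of $V$, satisfy $\langle\alpha_j,\alpha_l\rangle\le0$ for $j\ne l$, and define reflections that generate $\Gamma$.

Call a set *rigid* if every folding word coincides on it with an element of $\Gamma$. Chambers are rigid. Hence folding words define only finitely many maps, and each member of $\mathcal G$ is given by such a word.

Suppose that a rigid set contains an interior point $x$ of a chamber. Then every $\gamma\in\Gamma$ is realized on that set by a folding word. Indeed, Lemma 6(i) gives a folding word taking $x$ to $\gamma x$, and $\gamma$ is the only element of $\Gamma$ that does this.

Fix an extremal $g$. Its image is rigid, by repeated use of (6). It contains an interior point of some chamber $D$, because $g$ acts on each chamber as an element of $\Gamma$. Hence $\gamma\circ g$ is extremal for every $\gamma\in\Gamma$. By (6), $g(\Sigma)$ lies on one closed side of every root hyperplane. Therefore $g(\Sigma)\subseteq D$.

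Let $\alpha_1,\dots,\alpha_d$ be the roots defining $D$, and set

$$E_jx=x-\tfrac12\langle\alpha_j,x\rangle\alpha_j .$$

In the coordinates $\xi_l=\langle\alpha_l,x\rangle$, the chamber $D$ is the nonnegative orthant. The matrix of $E_j$ is nonnegative with positive diagonal, and its $(l,j)$ entry is positive whenever $\langle\alpha_l,\alpha_j\rangle\ne0$. In particular $E_jD\subseteq D$.

Each $E_j$ is realized on $D$ by a word. To see this, choose $\gamma\in\Gamma$ and $i$ with $\gamma\alpha_j=-n_i/\|n_i\|$. For $x\in D$,

$$T_{i,3/2}(\gamma x)=\gamma\big(x-\tfrac32\langle\alpha_j,x\rangle\alpha_j\big)=\gamma R_{\alpha_j}E_jx .$$

So we apply a folding word equal to $\gamma$ on $D$, then the letter $(i,3/2)$, and then a folding word equal to $(\gamma R_{\alpha_j})^{-1}$ on the chamber $\gamma R_{\alpha_j}D$.

Since $\Gamma$ is irreducible, the graph joining nonorthogonal $\alpha_j$ is connected. The nonnegative matrix $E=E_d\cdots E_1$ is therefore irreducible with positive diagonal, and hence primitive. By the Perron–Frobenius theorem, suitable positive multiples of $E^q$ converge to a positive matrix of rank one. Thus the direction of $E^qx$ converges to a fixed $u\in\Sigma$, uniformly for $x\in D\cap\Sigma$. For large $q$, a word realizing $E^q\circ g$ has the required property. □

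**Proof of Theorem 5.** We use induction on $m$. For $m=1$, the letter $(1,1)$ is a universal word. Let $m\ge2$. For each $i$ take a universal $\mathbb F$-word for the family without $n_i$, and let $Q$ be the concatenation of these $m$ words. Write $s_i(z)=(\langle n_i,z\rangle-b_i)/\|n_i\|$. We claim that

$$\text{if }z\in P(b)\text{ and }\|y-z\|\le s_i(z)\text{ for some }i,\text{ then }Q^b(y)\in P(b). \tag{7}$$

Indeed, the trajectory of $y$ stays in the ball of radius $s_i(z)$ about $z$, so it never violates the $i$th inequality. After the $i$th part of $Q$ it satisfies all the others too, and then it no longer moves.

*Step 1: some $\mathbb F$-word $W_0$ maps $V$ into $C$.*

If the family splits into two nonempty orthogonal subfamilies, concatenate their universal words. The second word does not affect the inequalities of the first subfamily. If $d=1$, one cycle of projections suffices, since each projection either fixes the point or sends it to $0$. We may therefore assume (A).

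Suppose that $C=\{0\}$, and take $u$ from Lemma 9. By Lemmas 7(i) and 8, there are an open set $O'$, an $\mathbb F$-word $W_3$ vanishing on $O'$, and a word $W_2$ with $W_2(u)\in O'$. By continuity, we may take the parameters of $W_2$ to be rational, and $W_2$ maps some $\varepsilon$-ball about $u$ into $O'$. Let $W_1$ be given by Lemma 9 for this $\varepsilon$. By positive homogeneity, $W_0=W_1W_2W_3$ maps $V$ to $0$.

Suppose next that $C\neq\{0\}$, and put

$$\varphi(x)=\max\{\langle e,x\rangle\mid e\in C,\ \|e\|\le1\}.$$

This function is 1-Lipschitz and satisfies $\varphi(x)\le\|x\|$. No letter decreases it, because a letter adds a nonnegative multiple of some $n_i$. By Lemma 6(ii), the open sets $\{x\in\Sigma\mid\varphi(W(x))>0\}$, with $W$ a folding word, cover $\Sigma$. A finite subcover yields a $\delta>0$ such that every point of $\Sigma$ can be folded to a point where $\varphi\ge2\delta$.

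As in [12, proof of Theorem 1], take a finite $\delta$-net of $\Sigma$ and treat its points one after another. At each stage, append a folding word that brings $\varphi$ to at least $2\delta$ at the current image of the next net point. By monotonicity of $\varphi$ and nonexpansiveness, the resulting word $W_1$ satisfies $\varphi(W_1(x))\ge\delta$ for all $x\in\Sigma$.

Let $\beta=\min_{z\in C\cap\Sigma}\max_i s_i(z)$, with $b=0$. Since the $n_i$ span $V$, we have $0<\beta\le1$. By Lemma 2(ii), some word $W_2$ made of cycles of projections brings all of $\Sigma$ within $\beta\delta/2$ of $C$. Let $x\in\Sigma$, let $y=W_2(W_1(x))$, and let $z$ be the point of $C$ nearest to $y$. Then $\|y\|\ge\varphi(y)\ge\delta$, so $\|z\|\ge\delta/2$. Hence, for some $i$,

$$s_i(z)\ge\beta\delta/2\ge\|y-z\| .$$

By (7) and positive homogeneity, $W_0=W_1W_2Q$ maps $V$ into $C$.

*Step 2: arbitrary right-hand sides.* In the spirit of Tardos [16], we use an approximate solution to dispose of one inequality.

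Let $\ell$ be the length of $W_0$. By Lemma 2(ii), there is a word $\Pi$ made of cycles of projections that multiplies the distance from $P(b)$ by at most $1/(2\ell)$, for every consistent $b$. We show that $W_0\Pi Q$ is universal.

Let $P(b)\neq\emptyset$ and put

$$s=\min_{z\in P(b)}\ \max_i s_i(z)\ge0 .$$

This is the value of a linear program, so it is attained at some $z^*$. Put $b'_i=\langle n_i,z^*\rangle$. By Step 1, for every $x\in\mathbb R^I$,

$$W_0^{b'}(x)=z^*+W_0(x-z^*)\in P(b')\subseteq P(b).$$

The maps $T^b_{i,\lambda}$ and $T^{b'}_{i,\lambda}$ are nonexpansive and differ everywhere by at most $2s_i(z^*)\le2s$. Hence $\|W_0^b(x)-W_0^{b'}(x)\|\le2\ell s$. It follows that $y=\Pi^b(W_0^b(x))$ is within distance $s$ of some $z\in P(b)$. By the definition of $s$, some $i$ has $s_i(z)\ge s$. Now (7) gives $Q^b(y)\in P(b)$. □

**Proof of Theorem 3.** Let $h$ be the constant of Lemma 2 for $a_1,\dots,a_K$. We form a list of pairs $(k,\lambda)$, each standing for the step $x\leftarrow U(x,k,\lambda)$. It has two parts.

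- The first part repeats $(1,1),\dots,(K,1)$ often enough that, by Lemma 2(ii), the distance from any nonempty $L$ is multiplied by at most $1/(2h)$.
- The second part is the concatenation, over all $e\in\{-1,1\}^K$, of universal $\mathbb F$-words for the families $e_1a_1,\dots,e_Ka_K$.

To obtain $B$, replace each pair $(k,\lambda)$ by two vectors: the zero vector, followed by the vector whose only nonzero entry is $\lambda$ in position $k$. A sweep with the zero vector empties $S$ without moving $x$. The next sweep therefore goes through $S_0$ and performs exactly $x\leftarrow U(x,k,\lambda)$. So each copy of $B$ executes the list, unless the algorithm stops first with $x\in L$.

By Lemma 1, no step increases the distance from $L$. After the first part of the $M$th copy, Lemma 2 gives

$$\operatorname{dist}(x,L)\le(2h)^{-M}h\,v(x_0)\le2^{-M}v(x_0)\le w/2 .$$

From then on the iterates stay in a closed ball $X$ of radius $w/2$ about a point $z\in L$.

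Since $X$ has diameter $w\le w_k$, at least one of the two inequalities defining $L_k$ holds throughout $X$. Write the other one as $\langle e_ka_k,x\rangle\ge b_k$, with $e_k=\pm1$. For the family $e_1a_1,\dots,e_Ka_K$ we then have $z\in P(b)\cap X=L\cap X$. On $X$ we also have $v_k(x)\le w_k/2$, so the minimum in (2) equals $\lambda$ and $U(x,k,\lambda)=T^b_{k,\lambda}(x)$.

The universal word for this $e$ therefore takes the iterate into $L$, where it remains. Thus $x\in L$ after sweep $t$. Sweep $t+1$ empties $S$, and the algorithm stops no later than sweep $t+2$. □

**Proof of Corollary 4.** For (i), take as a period the string $B$ followed by sufficiently many copies of $(2,\dots,2)$, and let $c$ be the length of the period plus 2. If $L=\emptyset$, the algorithm never stops.

For (ii), divide the schedule into consecutive groups of the same length as $B$. Independently, each group equals $B$ with some fixed probability $q>0$. The expected number of groups up to the $M$th success is $M/q$.

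For (iii), concatenate an effective enumeration of all finite strings of vectors in $(\{0\}\cup(\mathbb Q\cap[1,2]))^K$. For every rational matrix and every $M$, the $M$-fold repetition of $B$ is among them. □

## 4. Examples

### 4.1. ART3+ on thin feasible sets

Some change to ART3+ is necessary, for a reason already observed by Motzkin and Schoenberg [3]. Let $L$ be nonempty and not full dimensional, and let $z$ be in its relative interior. Take a ball about $z$, of radius at most $w/2$, that meets only those bounding hyperplanes which contain $z$. These hyperplanes contain the affine hull of $L$. Within the ball, each move of ART3+ is a reflection in one of them, and so preserves the distance from that hull. Hence ART3+ never stops if it starts in the ball and outside the hull.

The uniform bound is also a gain when $L$ is full dimensional. Take $I=1$, $L_1=[0,4]$, $L_2=[-4,r]$ and $x_0=-1$, with $0<r\le1$. Each move of ART3+ changes the distance $\delta$ from $L=[0,r]$ to $\max\{\delta-r,0\}$, so $\lceil1/r\rceil$ moves are needed. Here $M=1$, and the bounds in Corollary 4(i) and (ii) do not depend on $r$.

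### 4.2. A planar family

Let $\tau>0$, $a_1=a_2=(1,0)$, $a_3=a_4=(1,\tau)$ and $x_0=(0,1)$. Impose

$$0\le\langle a_k,x\rangle\le2\|a_k\|\quad(k=1,3),\qquad -2\|a_k\|\le\langle a_k,x\rangle\le0\quad(k=2,4). \tag{8}$$

Then $L=\{0\}$, $w=2$ and $M=1$. For $\tau=1/2$, the steps $(4,2)$, $(1,2)$, $(4,15/11)$, $(1,1)$ give

$$(0,1)\to(-\tfrac45,\tfrac35)\to(\tfrac45,\tfrac35)\to(-\tfrac25,0)\to(0,0).$$

**Proposition 10.** *Apply ART3+R to (8), starting from $x_0=(0,1)$.*

(i) *With any fixed schedule, it stops for at most countably many $\tau$.*

(ii) *If $\tau$ is a prime and all entries of the schedule are rationals with denominators not divisible by $\tau$, it does not stop.*

(iii) *With any schedule, it needs at least $1/(2\tau)$ moves to reach $L$.*

**Proof.** By Lemma 1 the iterates stay in the unit disc. Every move therefore has the form

$$x\mapsto x-\lambda\langle a,x\rangle a/\|a\|^2,\qquad a\in\{(1,0),(1,\tau)\}. \tag{9}$$

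(i) Apply a fixed finite product of the maps (9) to $(0,1)$. The second coordinate of the result is a rational function of $\tau$ with value 1 at $\tau=0$, so it has finitely many zeros. A schedule supplies only countably many such products.

(ii) All coordinates remain in the ring of rationals whose denominators are not divisible by $\tau$. Modulo $\tau$, both vectors $a$ equal $(1,0)$. Every iterate is therefore congruent to $(0,1)$.

(iii) A move changes the second coordinate by at most $2\tau$. □

By (i), Corollary 4(iii) cannot be extended to all real matrices. By (ii), no finite set of rational parameters serves all integer matrices; in particular, projections and reflections alone do not suffice. By (iii), the constant $c$ cannot be bounded in terms of $I$ and $K$ only.

## 5. Conclusions

Full dimensionality is necessary for ART3+ to terminate from every starting point, but it is not necessary once the relaxation parameters may follow a schedule. A schedule determined by the matrix gives finite convergence for all consistent bounds, and a step count beyond which inconsistency is certain. For rational matrices, finite convergence can be obtained without knowing the entries in advance.

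The result concerns exact termination, and we make no claim about practical speed. The words in Theorem 5 come from induction and compactness and may be extremely long. We leave open how short they can be, and whether Theorem 3 remains true if the zero entries of the schedule are replaced by positive ones, allowing values in $(0,2]$.

## References

[1] G.T. Herman, W. Chen, A fast algorithm for solving a linear feasibility problem with application to intensity-modulated radiation therapy, Linear Algebra Appl. 428 (2008) 1207–1217.

[2] G.T. Herman, A relaxation method for reconstructing objects from noisy X-rays, Math. Program. 8 (1975) 1–19.

[3] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393–404.

[4] B.C. Eaves, Piecewise linear retractions by reflexion, Linear Algebra Appl. 7 (1973) 93–98.

[5] J.L. Goffin, The relaxation method for solving systems of linear inequalities, Math. Oper. Res. 5 (1980) 388–414.

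[6] W. Chen, G.T. Herman, Efficient controls for finitely convergent sequential algorithms, ACM Trans. Math. Software 37 (2010), Article 14.

[7] Y. Censor, W. Chen, H. Pajoohesh, Finite convergence of a subgradient projections method with expanding controls, Appl. Math. Optim. 64 (2011) 273–285.

[8] V.I. Kolobov, S. Reich, R. Zalas, Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems, Math. Program. 194 (2022) 1163–1183.

[9] H.H. Bauschke, T.T. Tung, Finite convergence of a generalized perceptron algorithm, arXiv:2604.22265, 2026.

[10] R. Bramley, B. Winnicka, Solving linear inequalities in a least squares sense, SIAM J. Sci. Comput. 17 (1996) 275–286.

[11] B.L. Gorissen, Guaranteed ε-optimal solutions with the linear optimizer ART3+O, Phys. Med. Biol. 64 (2019) 075017.

[12] A. Burchard, G.R. Chambers, A. Dranovski, Ergodic properties of folding maps on spheres, Discrete Contin. Dyn. Syst. 37 (2017); arXiv:1509.02454.

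[13] M.L. Eaton, M.D. Perlman, Generating O(n) with reflections, Pacific J. Math. 73 (1977) 73–80.

[14] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[15] J.E. Humphreys, Reflection Groups and Coxeter Groups, Cambridge University Press, Cambridge, 1990.

[16] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Oper. Res. 34 (1986) 250–256.
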